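# Conditional Swap Regret with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional swap regret when swaps may depend on the player's entire action history. Throughout, the action set is fixed and finite, the horizon $T$ and the competitor class are known, and regret is measured in expectation. Against an oblivious adversary, we show that sublinear regret is achievable whenever the class offers at most $K=e^{o(T)}$ alternatives to each action sequence, however large the class is. The regret is $O(T\log\log u/\log u)$, where $u=T/\log K$. For $\log K$ above a polylogarithm of $T$, this is optimal over such classes up to the factor $\log\log u$.

We then consider swaps conditioned on a fixed number $q\ge2$ of binary tests of the history, answered by a hypothesis from a class $\mathcal H$ with at least two members. In the worst case over the tests, the minimax regret against oblivious adversaries is $\tilde\Theta(\sqrt T)$ if $\mathcal H$ has finite Littlestone dimension, $T/(\log T)^{\Theta(1)}$ if only its VC dimension is finite, and $\Theta(T)$ otherwise. Against adaptive adversaries, the middle case becomes $\Theta(T)$. Finally, we extend the general upper bound to bandit feedback and to losses with bounded memory.

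## 1 Introduction

An online algorithm is judged by its regret against a class of competitors, and a basic question is how strong that class can be. External regret uses constant actions [6]. Swap regret uses rules that replace each action of the player by another [5]. Mohri and Yang [15] let the replacement depend on the last $k$ actions, and bounded the resulting *conditional swap regret* by $O(\sqrt{N^kT\log N})$ for $N$ actions. They also observed that the class of all history-dependent rules forces linear regret. This leaves open where learnability ends between these two classes.

Positive results are known for finite families of history-dependent rules [5], for competitors described by a finite-state transducer [16], and, without uniform rates, for countable families [13]. For infinite classes of transformations, the general tool is sequential complexity [18], which for binary classes is governed by the Littlestone dimension. That dimension is already infinite for thresholds on the line.

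In this paper, we show that against an oblivious adversary a much weaker condition suffices. One only has to count the alternatives that the class offers to *one action sequence at a time*.

For example, suppose an investor holds bonds ($x_t=0$) or stocks ($x_t=1$). In hindsight, she considers the rules "hold bonds whenever $\sum_{s\le t}\alpha^{t-s}x_s>\theta$", with real parameters $\alpha$ and $\theta$. These rules form a continuum, and they look arbitrarily far back. On a fixed sequence $x$, however, the order of the $T$ sums changes at only $O(T^3)$ values of $\alpha$. The rules therefore produce $O(T^4)$ alternatives to $x$. By Theorem 2, this count alone guarantees sublinear regret, uniformly over all the rules.

It follows that the VC dimension characterizes learnability against oblivious adversaries, whereas the Littlestone dimension does so against adaptive ones (Theorem 1). Between the two lies a regime where regret is sublinear but admits no bound of the form $T^{1-c}$, even with two actions.

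The VC dimension is known to suffice when contexts come from outside and are announced in advance [11], smoothed [10], or, under an assumption on the labels, simulatable [19]. Our contexts are the player's own histories. They depend on past losses as soon as the player learns anything, so those results do not apply.

The closest technique is the reduction from swap regret to external regret of Dagan et al. [8] and Peng and Rubinstein [17]. We borrow their telescoping sum over a hierarchy of learners. Their swaps have no memory, and their $T/\mathrm{polylog}\,T$ lower bounds require the number of actions to grow polynomially with $T$. Our lower bounds use two actions and a different construction, based on depth-robust graphs [9, 14].

## 2 Learning set-up and model

Let $\mathcal N=\{0,\dots,N-1\}$ with $N\ge2$. In round $t\le T$, the player selects $x_t\in\mathcal N$, incurs the loss $f^t(x_t)$, and observes $f^t\colon\mathcal N\to[0,1]$. An *oblivious* adversary fixes all $f^t$ in advance. An *adaptive* adversary may choose $f^t$ as a function of $x_{1:t-1}=(x_1,\dots,x_{t-1})$. For $z\in\mathcal N^T$, we write $L(z)=\sum_tf^t(z_t)$, using the realized loss functions. Logarithms are natural unless a base is shown.

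A *competitor* is a map $\varphi\colon\mathcal N^T\to\mathcal N^T$. It is *causal* if $\varphi(x)_t$ depends only on $x_{1:t}$. For a nonempty class $\mathcal C$ of competitors, let $\mathcal C(x)=\{\varphi(x):\varphi\in\mathcal C\}$. The regret of an algorithm $\mathcal A$ that plays $x$ is

$$\operatorname{Reg}_{\mathcal C}(\mathcal A,T)=\mathbb E\Big[L(x)-\min_{z\in\mathcal C(x)}L(z)\Big].$$

Thus the competitor is chosen after the play is known. The definition in [15] also averages over the current action. The algorithms of Sections 3 and 6 are deterministic given an initial random seed, so for them, conditionally on the seed, this averaging changes nothing.

**Definition 1.** *The **width** of $\mathcal C$ is $\max_x|\mathcal C(x)|$.*

The $k$-gram class of [15] has width at most $N^{N^k}$. The class of all causal competitors has width $N^T$.

To describe conditioning on general features of the history, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a hypothesis class.

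**Definition 2.** *A **conditioning scheme with $q$ tests** assigns to each history $w=x_{1:t}$ points $s_1(w),\dots,s_q(w)\in\mathcal X$ and a map $g_w\colon\{0,1\}^q\to\mathcal N$. It defines the causal class $\{\varphi_h:h\in\mathcal H\}$, where*

$$\varphi_h(x)_t=g_w\big(h(s_1(w)),\dots,h(s_q(w))\big).$$

For the $k$-gram class, take $q=\lceil\log_2N\rceil$, let $s_i(w)$ consist of $i$ and the last $k$ actions, and let $\mathcal H$ contain all Boolean functions of such points.

Let $V_T^{\rm obl}(\mathcal H)$ and $V_T^{\rm ad}(\mathcal H)$ be the minimax regrets against oblivious and adaptive adversaries, maximized over schemes with $q$ tests. The player knows the scheme. We write $\mathrm{VC}(\mathcal H)$ and $\mathrm{Ldim}(\mathcal H)$ for the VC and Littlestone dimensions.

**Theorem 1.** *Fix $N\ge2$, $q\ge2$ and $\mathcal H$ with $|\mathcal H|\ge2$. As $T\to\infty$, exactly one of the following cases occurs.*

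*(a) $\mathrm{Ldim}(\mathcal H)<\infty$. Then both values are $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$.*

*(b) $\mathrm{VC}(\mathcal H)<\infty=\mathrm{Ldim}(\mathcal H)$. Then $V_T^{\rm ad}(\mathcal H)=\Theta(T)$, while*

$$\Omega\Big(\frac{T}{\log^9T}\Big)\le V_T^{\rm obl}(\mathcal H)\le O\Big(\frac{T\log\log T}{\log T}\Big).$$

*(c) $\mathrm{VC}(\mathcal H)=\infty$. Then both values are $\Theta(T)$.*

*All of these bounds also hold for $q=1$, except possibly the lower bound on $V_T^{\rm obl}$ in (b).*

Cases (a) and (c) follow from standard arguments, and case (b) is our contribution. The proof is assembled in Appendix 8.

We use two known facts. The first is the guarantee of exponential weights [6]. Suppose it is run with rate $\eta$ on a finite set $Z$, with nonnegative loss vectors $g_1,\dots,g_n$. Its distributions $p_1,\dots,p_n$ satisfy, for every $z\in Z$,

$$\sum_b\langle p_b,g_b\rangle-\sum_bg_b(z)\le\frac{\log|Z|}{\eta}+\frac\eta2\sum_b\langle p_b,g_b^2\rangle.\tag{1}$$

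For losses in $[0,1]$, a suitable $\eta$ bounds the left side by $\sqrt{(n/2)\log|Z|}$.

The second fact is due to Shelah; see [1, Theorem 3]. If $\mathrm{Ldim}(\mathcal H)=\infty$, then for every $W$ there are $\xi_1,\dots,\xi_W\in\mathcal X$ and $h_1,\dots,h_W\in\mathcal H$ with

$$h_\theta(\xi_\alpha)=1\iff\theta\ge\alpha.\tag{2}$$

## 3 Full Information Scenario

The following result makes no assumption on the size, memory or causality of the class.

**Theorem 2.** *Let $\mathcal C$ have width at most $K$, where $K\ge2$, and let $\kappa=\lceil\log K\rceil$. If $d\ge1$ is an integer with $\kappa(16Nd^2)^d\le T$, then some algorithm $\mathcal A$ satisfies*

$$\operatorname{Reg}_{\mathcal C}(\mathcal A,T)\le 2T/d$$

*against every oblivious adversary. In particular, for fixed $N$ and $u=T/\log K\to\infty$, the regret is $O(T\log\log u/\log u)=o(T)$.*

The idea is that a player who can produce only a few action sequences faces only a few alternatives. We build such a player from label-efficient prediction [7], taking one sample per block as in [3].

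**Lemma 1.** *Let $Z\subseteq\mathcal N^T$ be nonempty, let $C>0$ satisfy $\log|Z|\le C$, and let $1\le n\le T$ be an integer. There is an algorithm with the following properties.*

*(i) Its seed determines a set $X$ of at most $2^n$ sequences that contains its play $x$, whatever the losses are.*

*(ii) For fixed losses, $\mathbb E[L(x)]\le\min_{z\in Z}L(z)+T\sqrt{8NC/n}$.*

*Proof.* Divide the rounds into nonempty consecutive blocks $I_1,\dots,I_n$ of length at most $B=\lceil T/n\rceil\le2T/n$. The seed consists of independent uniform variables $\tau_b\in I_b$, $a_b\in\mathcal N$ and $U_b,U_b'\in[0,1]$, for $b\le n$.

Run exponential weights on $Z$ with one step per block. In block $b$, use $U_b'$ to draw $z^b\sim p_b$, and follow $z^b$ throughout the block. Then update with

$$\beta_b=\mathbf 1\Big[U_b<\frac{|I_b|}{B}f^{\tau_b}(a_b)\Big],\qquad g_b(z)=N\beta_b\,\mathbf 1[z_{\tau_b}=a_b].$$

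Given the seed, the play is a function of the bits $\beta_1,\dots,\beta_n$. The range $X$ of this function satisfies (i).

Conditionally on the earlier blocks, $g_b(z)$ has mean $B^{-1}\sum_{t\in I_b}f^t(z_t)$ and second moment at most $N$. Take expectations in (1) with $\eta=\sqrt{2C/(Nn)}$ and multiply by $B$. This gives

$$\mathbb E[L(x)]-L(z)\le B\sqrt{2NCn}\le T\sqrt{8NC/n}.\qquad\square$$

*Proof of Theorem 2.* Put $n_j=\kappa(16Nd^2)^j$. The algorithm proceeds as follows.

1. Let $A_0$ play a fixed sequence, and let $X_0$ contain only that sequence.

2. For $j=0,\dots,d-1$, let $Z_{j+1}=\bigcup_{x\in X_j}\mathcal C(x)$. Let $A_{j+1}$ be the algorithm of Lemma 1 for $Z_{j+1}$, with $C=2n_j$ and $n=n_{j+1}$. Draw its seed independently, and let $X_{j+1}$ be the set given by (i).

3. Draw $J$ uniformly from $\{0,\dots,d-1\}$ and follow $A_J$ in all $T$ rounds.

Steps 1 and 2 take place before the game and use no losses. The choice of $C$ is valid because $\log|Z_{j+1}|\le n_j+\kappa\le2n_j$.

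Let $x^j$ be the sequence that $A_j$ would play on the given losses. Condition on the seeds of $A_1,\dots,A_j$. Since the adversary is oblivious, this fixes both $x^j$ and $Z_{j+1}$. Moreover $x^j\in X_j$, so $\mathcal C(x^j)\subseteq Z_{j+1}$. Lemma 1 now gives

$$\mathbb E[L(x^{j+1})]\le\mathbb E\Big[\min_{z\in\mathcal C(x^j)}L(z)\Big]+T\sqrt{\frac{16Nn_j}{n_{j+1}}},$$

and the last term equals $T/d$. Hence

$$\operatorname{Reg}_{\mathcal C}(A_j,T)\le\mathbb E[L(x^j)]-\mathbb E[L(x^{j+1})]+T/d.\tag{3}$$

Average over $j=0,\dots,d-1$. The differences telescope and $0\le L\le T$, so the regret is at most $2T/d$. For the last assertion, take $d$ to be a small constant multiple of $\log u/\log\log u$. $\square$

**Remark 1.** The level is drawn only once. Mixing the levels in every round, as in [8, 17], would create a history that no level has accounted for.

The algorithm above may take exponential time. For causal classes of small width, nested time blocks as in [8, 17] give an efficient alternative.

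**Theorem 3.** *Let $\mathcal C$ be causal with width at most $K$, where $K\ge2$, and let $d\ge1$ be an integer with $\lceil2d^2\log K\rceil^d\le T$. Regret at most $2T/d$ against oblivious adversaries is achievable with $O(dKT)$ arithmetic operations and at most $T$ calls to a routine that lists the outputs of $\mathcal C$ on a given prefix.*

The proof is in Appendix 9.

**Remark 2.** Consider a fixed class $\mathcal H$ of finite VC dimension and an efficiently computable scheme. Suppose an oracle decides whether a labeled sample is consistent with $\mathcal H$. The lists can then be built by extending consistent labelings one point at a time. By Sauer's lemma, the upper bound in Theorem 1(b) is thus attained with polynomial time and polynomially many oracle calls.

## 4 Lower Bounds for Oblivious Adversaries

The slow rate in Theorem 2 is unavoidable, even for causal competitors.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For $N\ge2$, $T\ge C$ and $C\log^8T\le\log K\le T$, there is a causal class $\mathcal C$ of width at most $K$ such that every algorithm $\mathcal A$ satisfies, against some oblivious adversary,*

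$$\operatorname{Reg}_{\mathcal C}(\mathcal A,T)\ge\frac{cT}{\log(2T/\log K)}.$$

In particular, subexponential width is the weakest condition on the width alone that guarantees sublinear regret. A similar obstruction is present in every class of infinite Littlestone dimension.

**Theorem 5.** *If $N\ge2$, $q\ge2$ and $\mathrm{Ldim}(\mathcal H)=\infty$, then $V_T^{\rm obl}(\mathcal H)=\Omega(T/\log^9T)$.*

Both theorems use one adversary. It writes messages into the sequence of best actions, at about $\log T$ time scales. A player who does well at one scale necessarily copies the messages of that scale into its own history, where a competitor can read them. These messages describe the best actions at the next finer scale, so the player must do well there too. At the finest scale the best actions are fair coins, and doing well is impossible.

There are two difficulties. First, a message describes the past, whereas a causal competitor has to act on time. The class must therefore contain competitors that guess the messages, while keeping its width small. Second, the player can forge messages to mislead these competitors. To prevent this, each message authenticates some earlier ones, along the edges of a depth-robust graph.

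The construction and the two proofs are in Appendices 10–12.

## 5 Adaptive Adversaries

In all our lower bounds, the adversary chooses *labels* $y_t\in\{0,1\}$ and sets $f^t(a)=\mathbf 1[a\ne y_t]$. We call $x_t\ne y_t$ an *error*. It suffices to treat $N=2$. Indeed, further actions always have loss 1, and if the competitors and the adversary read them as action 0, playing them is no better than playing 0. It also suffices to bound the regret against a randomized adversary, since its randomness can then be fixed.

The next result shows that obliviousness is essential in Theorem 2. Its proof uses Horstein's bisection rule [12], with the player's actions serving as noisy answers.

**Theorem 6.** *If $N\ge2$, $q\ge1$ and $\mathrm{Ldim}(\mathcal H)=\infty$, then $V_T^{\rm ad}(\mathcal H)\ge T/14$.*

*Proof.* Let $\pi_0$ be the uniform density on $[0,1]$, and let $s_t$ be the median of $\pi_{t-1}$. Obtain $\pi_t(\theta)$ by multiplying $\pi_{t-1}(\theta)$ by $3/2$ if $\mathbf 1[\theta\ge s_t]=x_t$, and by $1/2$ otherwise. Each $\pi_t$ is a probability density, and $s_t$ depends only on $x_{1:t-1}$.

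Competitor $\theta$ plays $\mathbf 1[\theta\ge s_t]$. Only finitely many medians occur over all histories, so by (2) a scheme with one test realizes all these competitors.

The adversary draws $\theta$ uniformly and sets $y_t=\mathbf 1[\theta\ge s_t]$. Competitor $\theta$ has zero loss, so the regret is the expected number of errors.

Fix the player's seed. The error pattern $e\in\{0,1\}^T$ then determines, round by round, all actions and labels, and hence determines $\pi_T$. On the set of $\theta$ that produce $e$, this density equals $(3/2)^T3^{-|e|}$. That set therefore has measure at most $(2/3)^T3^{|e|}$. Consequently,

$$\mathbb E\big[12^{-|e|}\big]\le(2/3)^T\sum_e4^{-|e|}=(5/6)^T.$$

Jensen's inequality gives $\mathbb E|e|\ge T\log(6/5)/\log12>T/14$. $\square$

## 6 Bandit Scenario

The algorithm of Theorem 2 runs only one level and uses very little feedback. It therefore extends to the setting where the player sees only its own loss.

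We also allow the losses to have memory, an extension that Mohri and Yang anticipated for $k$-grams. Let $f^t\colon\mathcal N^{m+1}\to[0,1]$ be fixed in advance, with $m\ge0$ known. Put $L(z)=\sum_tf^t(z_{t-m:t})$, where $z_t=0$ for $t\le0$. Each alternative is evaluated on its own past actions, as in policy regret [2].

**Theorem 7.** *Let $\mathcal C$ have width at most $K$, where $K\ge2$, and let $\kappa=\lceil\log K\rceil$. If $d\ge1$ is an integer with*

$$(3m+1)\,d\,\kappa\,(16N^{m+1}d^2)^d\le T,$$

*then some algorithm with bandit feedback has regret at most $3T/d$ on every such loss sequence.*

For fixed $N$ and $m$, the rate is the same as in Theorem 2. The proof is in Appendix 13.

## 7 Conclusion

Against an oblivious adversary, a player can compete with any class that offers subexponentially many alternatives to each action sequence, with no bound on the competitors' memory. For swaps conditioned on tests of the history, learnability for all schemes is characterized by the VC dimension against oblivious adversaries and by the Littlestone dimension against adaptive ones.

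Three quantitative questions remain open: the $\log\log$ factor between Theorems 2 and 4, the exact power of the logarithm in Theorem 1(b), and the oblivious rate in that case when $q=1$.

# Appendix

## 8 Proof of Theorem 1

Note that $V_T^{\rm obl}\le V_T^{\rm ad}\le T$.

**(a)** Two hypotheses differ at some point. Testing that point in every round puts the constant sequences 0 and 1 in the class. Independent fair labels then give regret $\Omega(\sqrt T)$.

For the upper bound, let $D=\mathrm{Ldim}(\mathcal H)$. By [4], for each $n$ there are at most $(n+1)^D$ deterministic experts that read points online and output bits, with the following property. For every sequence of $n$ points and every $h\in\mathcal H$, some expert outputs the values of $h$ on that sequence.

Take $n=qNT$. Before round $t$, give the experts the $qN$ points $s_i(x_{1:t-1}a)$, for $i\le q$ and $a\in\mathcal N$. Through the scheme, the answers of expert $e$ define a map $\sigma_e^t\colon\mathcal N\to\mathcal N$. Run exponential weights over the experts. Draw $x_t$ from a stationary distribution $p^t$ of the weighted mixture of these maps, and charge expert $e$ the loss $\sum_ap^t(a)f^t(\sigma_e^t(a))$.

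By stationarity, the weighted average of the charges is $\langle p^t,f^t\rangle$. Hence, for every $e$, the conditional means of $f^t(x_t)-f^t(\sigma_e^t(x_t))$ sum to at most $O(\sqrt{DT\log(qNT)})$. Azuma's inequality and a union bound give the same order for the expected maximum over $e$ of the realized sums. Every competitor agrees with some expert along the realized play, which proves the bound.

**(b)** By Sauer's lemma, every scheme gives a class of width at most $(qT+1)^{\mathrm{VC}(\mathcal H)}$. Apply Theorems 2, 5 and 6.

**(c)** Let $\xi_1,\dots,\xi_T$ be shattered, and let $\varphi_h(x)_t=h(\xi_t)$. With independent fair labels, some competitor has zero loss and the player has expected loss at least $T/2$. $\square$

## 9 Proof of Theorem 3

Let $M=\lceil2d^2\log K\rceil\ge2$. Extend the horizon to a multiple $T'<2T$ of $M^d$. In the added rounds, all losses are zero and all competitors play 0. For $j=0,\dots,d$, divide time into *$j$-blocks* of length $T'/M^j$.

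We construct algorithms $A_j$, with plays $x^j$, that commit to their actions in each $j$-block when that block begins. Let $A_0$ play a fixed sequence.

The algorithm $A_{j+1}$ simulates $A_j$. When a $j$-block begins, $x^j$ is known up to the end of the block. By causality, one call to the routine gives the at most $K$ restrictions of the members of $\mathcal C(x^j)$ to this block. Then $A_{j+1}$ starts exponential weights on that list. For each of the $M$ sub-blocks, it draws a list element using fresh randomness, follows it, and updates with the average losses over the sub-block.

Condition on $x^j$. On each $j$-block, the expected regret of $A_{j+1}$ to the list is at most the block length times $\sqrt{\log K/(2M)}\le1/(2d)$. The sum over blocks is at most $T'/(2d)\le T/d$, so (3) holds. Following a uniformly chosen level in $\{0,\dots,d-1\}$ gives regret at most $2T/d$.

Each level takes $O(KT)$ operations, and the number of calls is at most $\sum_{j<d}M^j\le T$. $\square$

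## 10 The Adversary for Theorems 4 and 5

The following lemma is a version of the depth-robust graphs of [9, 14]. The idea of authenticating data by hashing along such a graph appears in [14]. Paths may be empty.

**Lemma 2.** *Let $n=2^k$ with $k\ge1$, and let $0<\gamma<1$. There is a directed graph on $\{1,\dots,n\}$, with increasing edges and in-degree at most $k\lceil2k^2/\gamma^2\rceil$, in which every vertex set $U$ contains a path with at least $|U|-\gamma n$ vertices.*

*Proof.* Let $\epsilon=\gamma/k$. Consider a dyadic interval of length $2r$. Give each vertex of its right half $\lceil2/\epsilon^2\rceil$ independent uniform in-neighbors in its left half. Two given subsets of the two halves, each of size at least $\epsilon r$, have no edge between them with probability at most $(1-\epsilon)^{2r/\epsilon}\le e^{-2r}$. Since $4^re^{-2r}<1$, some choice of edges joins every such pair. Fix such a choice for every dyadic interval.

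We show by induction that each dyadic interval of length $2^i$ contains a path in $U$ that omits at most $i\epsilon2^i$ of the interval's vertices in $U$. This is clear for $i=0$. Otherwise, take such paths in the two halves, and put $r=2^{i-1}$ and $a=\lceil\epsilon r\rceil$.

If one path has fewer than $a$ vertices, discard it. If not, join one of the last $a$ vertices of the left path to one of the first $a$ vertices of the right path. Either way, at most $2(a-1)\le\epsilon2^i$ further vertices are lost. The case $i=k$ is the lemma. $\square$

**Parameters.** For a large integer $d$, set

$$\delta=\frac1{50},\qquad\gamma=\frac{\delta}{8(d+1)},\qquad\lambda=10d,$$

$$\Delta=(d+4)\Big\lceil\frac{2(d+4)^2}{\gamma^2}\Big\rceil,\qquad\ell=2d\big(1+(2\Delta+1)\lambda\big),\qquad S=2^{d+4}\ell.$$

Then $\ell=\Theta(d^7)$. Given a large $T$, take the largest $d$ with $(d+1)S\le T$, and give all actions zero loss after round $(d+1)S$. We have $T=\Theta(dS)=\Theta(d^82^d)$ and $d=\Theta(\log T)$. For large $T$, we also have $2^\lambda\ge T^5$ and $T^{-2}\le\gamma$.

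Fix a binary code of length $2\ell$, with $2^{3\ell/2}$ words and relative distance at least $2\delta$. It exists by the Gilbert–Varshamov bound, since the binary entropy of $0.04$ is below $1/4$.

**Cells.** Take 16 complete binary trees of height $d$. At height $j\in\{0,\dots,d\}$ there are $n_j=2^{d-j+4}$ nodes, written $(j,i)$ from left to right. For each $j\ge1$, fix a graph from Lemma 2 on these nodes. Its in-degree is at most $\Delta$. The word *in-neighbor* refers to this graph, and the word *child* refers to the trees.

Each node of height $j$ owns a *cell* of $2^j\ell$ consecutive rounds, so each height occupies $S$ rounds in total. The cells are arranged in pre-order, one tree after another. Thus a cell precedes the cells of its children, and the whole subtree of $(j,p)$ precedes the cell of $(j,i)$ whenever $p<i$.

A cell of height $j\ge1$ is divided into $2\ell$ *runs* of length $2^{j-1}$. In a leaf cell, each round is a run.

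**Messages.** All random choices below are independent. The message $\mu_{0,i}$ of a leaf consists of $\ell$ fair bits, which are also the labels of its cell.

For $j\ge1$, the *hint* $\rho_{j,i}$ is a pair $(r,y)$, encoded in $\lambda$ bits. Here $r$ is a uniformly chosen run in the two child cells of $(j,i)$, and $y$ is the label on that run. The message $\mu_{j,i}$ has three parts:

1. A uniform key $\omega\in\mathbb F_{2^\lambda}$.

2. For each in-neighbor $p$ of $i$, the hint $\rho_{j,p}$ and the fingerprint $F_\omega(\mu_{j,p})$. For a bit string $v$, the fingerprint is $F_\omega(v)=\sum_kv_k\omega^k$.

3. A fair bit selecting a child of $(j,i-1)$, and a copy of that child's message.

Unused slots, including part 3 when $i=1$, are filled with zeros. Messages of height $j$ have length $\ell+j(1+(2\Delta+1)\lambda)\le3\ell/2$. The message is padded with zeros and encoded, and the $k$-th bit of the codeword is the label throughout the $k$-th run of the cell.

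Each message depends only on earlier cells, their hints, and its own random choices. The labels are therefore well defined, and they do not depend on the player.

**Decoding.** For $j\ge1$, let $\hat\mu_{j,i}$ be the string of the appropriate length whose label sequence is nearest to the player's actions in the cell. All ties are broken by fixed rules. Call $(j,i)$ *good* if $\hat\mu_{j,i}=\mu_{j,i}$. Call a leaf *good* if the player errs on less than a $\delta$ fraction of its cell. All other nodes are *bad*.

By the distance of the code, the player errs on at least a $\delta$ fraction of the cell of every bad node. Let $b_j$ be the expected fraction of bad nodes at height $j$. The number of errors in a leaf cell is binomial with parameters $\ell$ and $1/2$, so

$$b_d+\sum_{j=1}^d(b_{j-1}-b_j)=b_0\ge\frac12.\tag{4}$$

**Chains.** Say that $(j,i)$ *accepts* an in-neighbor $p$ if the fingerprint for $p$ found in $\hat\mu_{j,i}$ equals $F_{\hat\omega}(\hat\mu_{j,p})$, where $\hat\omega$ is the key found in $\hat\mu_{j,i}$.

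The *chain* of $(j,i)$ is the longest chain of an accepted in-neighbor, followed by $i$. If no in-neighbor is accepted, it is $i$ alone. It is determined by the player's actions up to the end of the cell of $(j,i)$. Every nonempty initial segment of a chain is the chain of its last node.

**Lemma 3.** *For every player, there is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which the following holds. For each $j\ge1$, some chain $P_j$ at height $j$, possibly empty, consists of good nodes and omits at most $\gamma n_j$ good nodes.*

*Proof.* Let $p$ be an in-neighbor of $(j,i)$. The key $\omega$ of $(j,i)$ is independent of everything that precedes its cell, including $\mu_{j,p}$ and $\hat\mu_{j,p}$. If these two strings differ, their fingerprints differ by a nonzero polynomial in $\omega$ of degree at most $T$. The fingerprints then coincide with probability at most $T2^{-\lambda}\le T^{-4}$. Let $\mathcal E$ be the event that no such coincidence occurs on any of the at most $T^2$ edges.

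On $\mathcal E$, a good node accepts exactly its good in-neighbors. By induction, its chain is a longest path of good nodes ending there. Now apply Lemma 2 to the set of good nodes. $\square$

## 11 Proof of Theorem 4

We first construct a class with $\log(\text{width})=O(\log^8T)$ that forces regret $\Omega(T/\log T)$.

**The class.** For $x\in\{0,1\}^T$, compute the decoded messages and the chains from $x$. Let $R(x)$ be the set of sequences obtained from $x$ by the following edits.

1. Either leave all root cells unchanged, or overwrite each with the label sequence of an arbitrary codeword.

2. For each $j\ge1$, choose a chain at height $j$, possibly empty. For each $i\ge2$ on it, read part 3 of $\hat\mu_{j,i}$. Overwrite the cell of the indicated child of $(j,i-1)$ with the label sequence of the copied message.

These edits touch distinct cells, and $x\in R(x)$. For every $x^*\in\{0,1\}^T$ and $z\in R(x^*)$, include in $\mathcal C$ the causal competitor

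$$\varphi_{x^*,z}(x)_t=\begin{cases}z_t&\text{if }x_{1:t}=x^*_{1:t},\\x_t&\text{otherwise.}\end{cases}$$

Taking $x^*=x$ shows that $R(x)\subseteq\mathcal C(x)$.

**Width.** Fix $x$, and let $t$ be the length of its longest common prefix with $x^*$. Then $\varphi_{x^*,z}(x)$ consists of $z_{1:t}$ followed by $x_{t+1:T}$.

Consider the chain at height $j$ that was used to form $z$ from $x^*$. Its nodes whose cells end by round $t$ form an initial segment. That segment and its edits are determined by its last node and by $x_{1:t}$, which gives at most $T$ possibilities.

Suppose another node $i$ of the chain edits a round up to $t$. Then a child cell of $(j,i-1)$ has begun by round $t$, so the cell of $(j,i-1)$ has ended. Thus $i$ is the first index at height $j$ whose cell has not ended by round $t$. There is only one such index, and its edit, if any, has at most $2^{2\ell}$ possibilities.

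The root edits have at most $2^{24\ell}+1$ possibilities. Therefore

$$|\mathcal C(x)|\le(T+1)\,(2^{24\ell}+1)\,(T2^{2\ell})^d=\exp\big(O(\log^8T)\big).$$

**Regret.** On $\mathcal E$, use the true root codewords and the chains $P_j$. Every edit then writes true labels, so no edit creates an error.

Let $B_j$ be the number of bad nodes at height $j$. Let $Y_j$ be the number of $i\ge2$ for which the child selected in the true message $\mu_{j,i}$ is bad. The selecting bit is independent of the play in the two child cells. Only the two children of the last node are never eligible, so

$$\mathbb E[Y_j]\ge\tfrac12\big(2n_jb_{j-1}-2\big)=n_jb_{j-1}-1.$$

At most $B_j+\gamma n_j$ nodes lie outside $P_j$. Hence at least $Y_j-B_j-\gamma n_j$ bad cells of height $j-1$ are corrected. Each correction saves at least $\delta2^{j-1}\ell=\delta S/(2n_j)$. The root edits save at least $\delta SB_d/n_d$.

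The sum of these lower bounds is always at most $T$. Outside $\mathcal E$ the regret is nonnegative, because $x\in\mathcal C(x)$. Taking expectations gives

$$\operatorname{Reg}_{\mathcal C}(\mathcal A,T)\ge\frac{\delta S}2\Big(b_d+\sum_{j=1}^d\big(b_{j-1}-b_j-\gamma-n_j^{-1}\big)\Big)-\frac1T.$$

Both $d\gamma$ and $\sum_{j=1}^dn_j^{-1}$ are at most $1/8$. By (4), the regret is at least $\delta S/8-1/T=\Omega(T/\log T)$.

**General $K$.** We have found an absolute constant $C\ge2$ such that, for each horizon $T_0\ge C$, some causal class has $\log(\text{width})\le C\log^8T_0$ and forces regret $\Omega(T_0/\log T_0)$.

Choose $C'\ge C$ such that $\sqrt{C't}\ge C\log^8t$ for all $t\ge1$. Let $u=T/\log K$ and $T_0=\min\{T,\lceil C'u^2\rceil\}$. Play $\lfloor T/T_0\rfloor$ independent copies of the construction, with zero losses afterwards. Use the product class, which selects a competitor separately for each copy.

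If $T_0=T$, the width is at most $K$ by assumption. Otherwise $C\log^8T_0\le\sqrt{C'T_0}\le T_0/u$, so the logarithm of the width is at most $T/u=\log K$.

The regrets of the copies add up. The lower bound applies to each copy, since earlier copies only supply the player with independent randomness. The total is $\Omega(T/\log T_0)=\Omega(T/\log(2u))$. $\square$

## 12 Proof of Theorem 5

We use the adversary of Appendix 10, with competitors that act on the hints.

**The scheme.** Take a finite ordered alphabet with four disjoint types of letters: heights, node indices, $\lambda$-bit strings, and a blank. Let $j\ge1$, and suppose the chain of $(j,i)$ is $i_1<\dots<i_k=i$. Define its *address* by

$$\mathrm{ad}(j,i)=(j,\,i_1,\,\hat\rho_1,\,i_2,\,\hat\rho_2,\,\dots,\,i_k),$$

where $\hat\rho_a$ is the hint for $i_a$ found in $\hat\mu_{j,i_{a+1}}$. The player's history determines this address before either child cell begins.

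Competitors are indexed by words $\theta$ of length $2T+1$. Competitor $\theta$ repeats the player's action $x_t$, except that it plays $1-x_t$ in the following two cases.

1. Round $t$ lies in run $r$ of the child cells of $(j,i)$, and $\theta$ begins with $\mathrm{ad}(j,i)$ followed by the letter $(r,1-x_t)$.

2. Round $t$ lies in run $r$ among the $32\ell$ runs of the root cells, and $\theta$ begins with the height $0$ followed by the letter $(r,1-x_t)$.

Each round thus asks whether $\theta$ has one particular prefix, which is determined by $x_{1:t}$. Number the words in lexicographic order, and apply (2) with $W$ one larger than their number. The words with a given prefix form an interval $[\alpha,\alpha']$, and

$$\theta\in[\alpha,\alpha']\iff h_\theta(\xi_\alpha)=1\ \text{ and }\ h_\theta(\xi_{\alpha'+1})=0.$$

Hence a scheme with two tests realizes all these competitors. The all-blank word gives the identity, so the regret is nonnegative on every play. Write $\operatorname{Reg}$ for its expectation.

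**Regret at height $j\ge1$.** Let $e_i$ be the fraction of errors in the run named by $\rho_{j,i}$. Work on $\mathcal E$, write $P_j=(i_1,\dots,i_k)$, and let

$$\theta=(j,\,i_1,\,\rho_{j,i_1},\,\dots,\,i_k,\,\rho_{j,i_k}),$$

padded with blanks.

All nodes of $P_j$ are good, so their decoded messages contain the true hints. Therefore $\theta$ begins with $\mathrm{ad}(j,i_a)$ followed by $\rho_{j,i_a}$, for each $a\le k$. No other prefix in cases 1 and 2 occurs in $\theta$, because an address begins with the height of its node and ends with its index.

So this competitor corrects every error in the hinted runs of the nodes in $P_j$, and changes nothing else. Those runs have length at least $2^{j-2}$. The competitor therefore saves at least

$$2^{j-2}\sum_{i\in P_j}e_i\ \ge\ 2^{j-2}\Big(\sum_{i\text{ good}}e_i-\gamma n_j\Big).$$

The choice of the hinted run of $(j,i)$ is independent of the play up to the end of its subtree. Given that play, $e_i$ has mean at least $\delta/2$ times the number of bad children of $(j,i)$. A bad node has at most two bad children, so

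$$\mathbb E\sum_{i\text{ good}}e_i\ \ge\ \frac\delta2\big(2n_jb_{j-1}-2n_jb_j\big)=\delta n_j(b_{j-1}-b_j).$$

Now use $\sum_ie_i\le n_j$, $\Pr(\mathcal E^c)\le\gamma$ and $2^{j-2}n_j=2^{d+2}$. We obtain

$$\operatorname{Reg}\ge2^{d+2}\big(\delta(b_{j-1}-b_j)-2\gamma\big).\tag{5}$$

**Regret at the roots.** By case 2, some competitor corrects any single root run and changes nothing else. A uniformly chosen root run has length $2^{d-1}$ and expected error fraction at least $\delta b_d$. Hence

$$\operatorname{Reg}\ge2^{d-1}\delta b_d.\tag{6}$$

One of the $d+1$ terms on the left of (4) is at least $1/(2(d+1))$. Since $2\gamma=\delta/(4(d+1))$, either (5) or (6) gives

$$\operatorname{Reg}\ge\frac{\delta\,2^{d-2}}{d+1}.$$

Finally, $T=\Theta(d^82^d)$ and $d=\Theta(\log T)$, so this is $\Omega(T/\log^9T)$. $\square$

## 13 Proof of Theorem 7

We modify Lemma 1. Call a round *interior* if it is not among the first $m$ rounds of its block. Draw $a_b$ uniformly from $\mathcal N^{m+1}$.

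If $\tau_b$ is interior, play the word $a_b$ in rounds $\tau_b-m,\dots,\tau_b$, and follow $z^b$ in the rest of the block. The player observes $f^{\tau_b}(a_b)$, computes $\beta_b$ as before, and sets

$$g_b(z)=N^{m+1}\beta_b\,\mathbf 1[z_{\tau_b-m:\tau_b}=a_b].$$

If $\tau_b$ is not interior, follow $z^b$ throughout, and set $\beta_b=0$ and $g_b=0$. The play is still a function of the seed and $n$ bits, so property (i) holds.

The conditional mean of $g_b(z)$ is $1/B$ times the loss of $z$ on the interior rounds of the block. Its conditional second moment is at most $N^{m+1}$.

In each block, the player's loss exceeds the interior loss of $z^b$ by at most $3m+1$. Indeed, at most $m$ rounds are not interior, and the inserted word affects at most $2m+1$ losses. The total interior loss of any $z$ is at most $L(z)$. Thus (1), with $\eta=\sqrt{2C/(N^{m+1}n)}$, gives

$$\mathbb E[L(x)]\le\min_{z\in Z}L(z)+T\sqrt{8N^{m+1}C/n}+(3m+1)n.$$

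Now repeat the proof of Theorem 2 with $n_j=\kappa(16N^{m+1}d^2)^j$. The sets $X_j$ and $Z_j$ depend only on the seeds, so only the selected level needs feedback. By assumption, $(3m+1)n_j\le T/d$ for all $j\le d$. Hence (3) holds with $2T/d$ in place of $T/d$, and averaging over the levels gives regret at most $3T/d$. $\square$
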